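# Proximity Theorems for M-convex Function Minimization

Claude

*Autonomous unpublished manuscript*

## —A Short Proof from the Exchange Axiom—

**Abstract**

Let $f$ be a closed proper M-convex function in $n\ge 2$ real variables that is finite at some integer point. Moriguchi, Shioura, and Tsuchimura showed that every minimizer of $f$ over $\mathbf Z^n$ is at $L_\infty$ distance less than $n-1$ from some minimizer over $\mathbf R^n$, and vice versa. We give a short self-contained proof. It minimizes $f$ over one simplex and applies the exchange axiom twice. The supermodularity theorem and the inductively constructed exchange sequences of the original proof are not needed.

## 1 Introduction

M-convex functions, due to Murota [6], are one of the two basic function classes of discrete convex analysis [7]. One way to minimize such a function over the integer lattice is to solve a continuous relaxation and then search near its solution. The size of the region to be searched is given by the proximity theorems of Moriguchi, Shioura, and Tsuchimura [3, 4]. This paper simplifies the proof of those theorems.

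**M-convex Function Minimization** Put $N=\{1,\dots,n\}$ and write $\chi_i$ for the $i$-th unit vector. Following Murota and Shioura [9], we call a convex function $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ *M-convex* when the following exchange axiom holds.

**(M-EXC[R])** For all $x,y\in\operatorname{dom}f$ and every $i\in N$ with $x(i)>y(i)$, there is $j\in N$ with $x(j)<y(j)$ such that, for all sufficiently small $\alpha>0$,
$$f(x)+f(y)\ \ge\ f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j)).$$

M-convexity on $\mathbf Z^n$ is defined by the same axiom with $\alpha=1$.

**Continuous Relaxation** An M-convex function on $\mathbf Z^n$ with nonempty domain extends to a closed proper M-convex function $f$ on $\mathbf R^n$ (see [3, Theorem 1.3]). Minimizing $f$ over $\mathbf R^n$ is then a relaxation of the discrete problem. The proximity theorems bound the $L_\infty$ distance between the two kinds of minimizers by $n-1$, and this constant cannot be lowered [3, Examples 2.6 and 2.7]. They are the basis of the algorithm in [3, 4]; see [1] for a recent use of the relaxation approach.

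The report [3] proves the two directions separately. Each proof constructs a sequence of up to $n-1$ exchanges, whose lengths are defined inductively as suprema. One claim determines the total length, and a second transfers each exchange back to the starting point. Both claims rest on a further theorem, the supermodularity of the coordinate projections of a closed proper M-convex function [9, Proposition 3.12].

**Our Results** We prove the same theorems, with the same strict bound, from the definition alone. The new ingredient is to look at a minimizer $z$ of $f$ on the simplex
$$\operatorname{conv}\{(n-1)(\chi_k-\chi_j)\mid j\in N\},$$
where the origin is a point that no unit exchange improves. One application of the axiom shows that $z$ can be chosen with $z(k)<n-1$. A second shows that any point of $\operatorname{dom}f$ with $k$-th coordinate at least $n-1$ can be moved closer to the origin without increasing $f$. This gives one direction, and a perturbation gives the other. The only outside fact used is that a lower semicontinuous function attains its minimum on a nonempty compact set.

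Several ideas come from earlier work.

- The passage to a nearest point of a level set, and the count over $n-1$ exchange directions, are taken from [3, Section 4.1].
- Applying the axiom to a minimizer with an extreme coordinate is the method of Shioura's minimizer cut theorem [11]; see also [10, Section 3.1]. The descent lemma [10, Lemma 2.4] is related as well: for unit steps on $\mathbf Z^n$, it shrinks the positive and negative parts of a difference vector in turn.
- Perturbing a function to make a given minimizer unique is a standard device, and we claim no novelty for it. As we recall, it is used for the L-convex analogue in [5].

Our comparisons and theorem numbers refer to the report [3]. We have not consulted the text of the journal version [4].

Section 2 states the theorems, Section 3 proves them, and Section 4 records some by-products.

**Definitions and Notation** We write $x(N)=\sum_{i\in N}x(i)$ and $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$. The function $f$ is *proper* if $\operatorname{dom}f\neq\emptyset$. It is *closed* if it is lower semicontinuous, that is, if all level sets $\{x\mid f(x)\le\gamma\}$ are closed. The restriction of $f$ to $\mathbf Z^n$ is denoted by $f_{\mathbf Z}$. Minimizers are understood to have finite value.

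## 2 Proximity Theorems

Throughout, $n\ge2$ and $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is a closed proper M-convex function. No exchange property is assumed for $f_{\mathbf Z}$. The three statements below are those of [3], with the same numbers.

**Theorem 2.1.** *Let $y_*\in\operatorname{dom}f$, not necessarily integral, be such that*
$$f(y_*+\chi_i-\chi_j)\ge f(y_*)\qquad(\forall i,j\in N).\tag{2.1}$$
*Then $f$ has a minimizer $x_*$ with $\|x_*-y_*\|_\infty<n-1$.*

*Proof.* See Section 3.1. □

A minimizer of $f_{\mathbf Z}$ satisfies (2.1), which gives the first direction.

**Corollary 2.2.** *If $y_*$ minimizes $f_{\mathbf Z}$, then $f$ has a minimizer $x_*$ with $\|x_*-y_*\|_\infty<n-1$.*

**Theorem 2.3.** *Assume $\operatorname{dom}f\cap\mathbf Z^n\ne\emptyset$. If $x_*$ minimizes $f$, then $f_{\mathbf Z}$ has a minimizer $y_*$ with $\|y_*-x_*\|_\infty<n-1$.*

*Proof.* See Section 3.2. □

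**Remark 2.4.** The conditions $n\ge2$ and $\operatorname{dom}f\cap\mathbf Z^n\neq\emptyset$ are tacit in [3], and both are necessary. For $n=1$ the bound would read "$<0$". If $f$ is infinite on all of $\mathbf Z^n$, the discrete problem has no feasible solution. □

## 3 Proofs

Both theorems follow from one lemma.

**Lemma 3.1.** *Let $k\in N$, and suppose that $\mathbf 0\in\operatorname{dom}f$ and $f(\chi_k-\chi_j)\ge f(\mathbf 0)$ for all $j\in N$. Then for every $x\in\operatorname{dom}f$ with $x(k)\ge n-1$ there is $x'$ with $f(x')\le f(x)$ and $\|x'\|_2<\|x\|_2$.*

*Proof.* Write $d_j=\chi_k-\chi_j$. The simplex
$$S=\{z\in\mathbf R^n\mid z(N)=0,\ \ z(k)\le n-1,\ \ z(i)\le0\ (i\ne k)\}$$
is compact and contains $\mathbf 0$. Hence the minimizers of $f$ on $S$ form a nonempty compact subset of $\operatorname{dom}f$. Let $z$ be one of them with $z(k)$ smallest.

**Claim:** $z(k)<n-1$.

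[Proof of Claim] Suppose $z(k)=n-1$. The other $n-1$ coordinates sum to $-(n-1)$, so $z(j)\le-1$ for some $j\ne k$. Let $w=\lambda d_j$ minimize $f$ on the segment from $\mathbf 0$ to $d_j$. Since $f(d_j)\ge f(\mathbf 0)$, we may take $\lambda<1$, so that $w(j)>z(j)$.

Apply (M-EXC[R]) to $w$, $z$, and $j$. The index it returns must be $k$, because $w(i)=0\ge z(i)$ for $i\ne j,k$. Thus, for small $\alpha>0$,
$$f(w)+f(z)\ge f(w+\alpha d_j)+f(z-\alpha d_j).$$
The point $w+\alpha d_j$ is still on the segment, so $f(w+\alpha d_j)\ge f(w)$ and therefore $f(z-\alpha d_j)\le f(z)$. But $z-\alpha d_j$ lies in $S$ and has a smaller $k$-th coordinate than $z$. This contradicts the choice of $z$. [End of Claim]

By the Claim, $x(k)>z(k)$. Applying (M-EXC[R]) to $x$, $z$, and $k$, we get $h\neq k$ with $x(h)<z(h)\le0$ such that, for small $\alpha>0$,
$$f(x)+f(z)\ge f(x-\alpha d_h)+f(z+\alpha d_h).$$
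Again by the Claim, $z+\alpha d_h$ lies in $S$. So $f(z+\alpha d_h)\ge f(z)$, and $x'=x-\alpha d_h$ satisfies $f(x')\le f(x)$. Since $x(k)>0>x(h)$, we also have $\|x'\|_2<\|x\|_2$ for small $\alpha$. □

### 3.1 Proof of Theorem 2.1

After a translation, $y_*=\mathbf 0$. Take any nonempty level set $\{x\mid f(x)\le\gamma\}$ with $\gamma\in\mathbf R$. It is closed, so it has a point $x_\gamma$ of least Euclidean norm. By Lemma 3.1, $x_\gamma(k)<n-1$ for every $k$.

The function $x\mapsto f(-x)$ also satisfies (2.1) and (M-EXC[R]); for the latter, apply the axiom for $f$ to the pair $(-y,-x)$. So the lemma also gives $x_\gamma(k)>-(n-1)$, and hence
$$\|x_\gamma\|_\infty<n-1.$$

Thus every nonempty level set meets the compact cube $[-(n-1),\,n-1]^n$, and a minimizer of $f$ on this cube is a global minimizer. Taking $\gamma=\min f$ and $x_*=x_\gamma$ completes the proof. □

### 3.2 Proof of Theorem 2.3

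For $\varepsilon>0$ put $f_\varepsilon=f+\varepsilon q$, where $q(x)=\|x-x_*\|_2^2$. If $x(i)>y(i)$, $x(j)<y(j)$, and $d=\chi_i-\chi_j$, then $\langle x-y,d\rangle>0$, so for small $\alpha>0$
$$q(x-\alpha d)+q(y+\alpha d)-q(x)-q(y)=4\alpha^2-2\alpha\langle x-y,d\rangle\le0.$$
Hence $f_\varepsilon$ is closed proper M-convex. Its only minimizer is $x_*$.

Since $f_\varepsilon\ge f(x_*)+\varepsilon q$ and $\operatorname{dom}f\cap\mathbf Z^n\neq\emptyset$, the function $f_\varepsilon$ has a minimizer $y_\varepsilon$ over $\mathbf Z^n$. Theorem 2.1, applied to $f_\varepsilon$ and $y_\varepsilon$, gives $\|y_\varepsilon-x_*\|_\infty<n-1$.

Only finitely many integer points satisfy this inequality, so one of them, $y_*$, equals $y_\varepsilon$ for arbitrarily small $\varepsilon$. For these $\varepsilon$ and every $y\in\mathbf Z^n$,
$$f(y_*)\le f_\varepsilon(y_*)\le f(y)+\varepsilon q(y).$$
Letting $\varepsilon\to0$ shows that $y_*$ minimizes $f_{\mathbf Z}$. □

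## 4 Concluding Remarks

**Remark 4.1.** The one-sided refinements in [3, Theorems 4.3 and 4.5] also follow. Fix $k\in N$. We give the upper bounds; the lower bounds are obtained from $x\mapsto f(-x)$.

(i) Let $y_*\in\operatorname{dom}f$ satisfy $f(y_*+\chi_k-\chi_j)\ge f(y_*)$ for all $j$. By Lemma 3.1, a point $x$ nearest to $y_*$ in any nonempty level set has $x(k)<y_*(k)+n-1$.

(ii) Assume $\operatorname{dom}f\cap\mathbf Z^n\neq\emptyset$, and let $x_*\in\operatorname{dom}f$ satisfy $f(x_*+\alpha(\chi_k-\chi_j))\ge f(x_*)$ for all $j$ and all $\alpha>0$. Define $f_\varepsilon$ as in Section 3.2. Being closed and strongly convex, it has a unique minimizer $x_\varepsilon$ over $\mathbf R^n$ and a minimizer $y_\varepsilon$ over $\mathbf Z^n$. We have $x_\varepsilon(k)\le x_*(k)$, since otherwise the axiom for $f_\varepsilon$, applied to $x_\varepsilon$, $x_*$, and $k$, would produce a second minimizer. Theorem 2.1 then gives $y_\varepsilon(k)<x_*(k)+n-1$. As $f(y_\varepsilon)\le f(y)+\varepsilon q(y)$ for all $y\in\mathbf Z^n$, the constraint $y(k)<x_*(k)+n-1$ does not change the infimum of $f_{\mathbf Z}$. □

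**Remark 4.2.** The proof of Theorem 2.1 does not use convexity. It uses the exchange inequality only through this consequence: if either of the two points does not decrease in value under the exchange, then the other does not increase. Theorem 2.1 therefore holds for every proper lower semicontinuous function that satisfies (M-EXC[R]) with the inequality replaced by this condition. The condition is a real-variable form of semistrict quasi M-convexity [8, 10]. We do not claim this extension for Theorem 2.3, whose proof adds a function to $f$. □

**Remark 4.3.** Let $g$ be M-convex on $\mathbf Z^n$ and let $\beta$ be a positive integer. Suppose that $g(\mathbf 0)<+\infty$ and $g(\beta(\chi_i-\chi_j))\ge g(\mathbf 0)$ for all $i,j$. In Lemma 3.1, use integer points only, take $\alpha=1$, replace the threshold $n-1$ by $(n-1)(\beta-1)+1$, and replace the segment by $\{\mathbf 0,d_j,\dots,\beta d_j\}$. The count in the Claim now gives $z(j)\le-\beta$, we may take $\lambda<\beta$, and the rest is unchanged. Section 3.1 then yields a minimizer of $g$ within $L_\infty$ distance $(n-1)(\beta-1)$ of the origin. This is the scaling proximity theorem of [2], so one argument proves both the discrete and the continuous theorem. □
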